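# Hankel singular values and the asymptotically optimal hidden Markov approximation of stable analytic recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states does a hidden Markov model need to reproduce a time series up to a Kullback–Leibler rate $\varepsilon$? The Hankel matrix of the series gives a lower bound, but this bound ignores that probabilities are nonnegative. We show that it is nevertheless asymptotically attained for stationary finite-alphabet processes generated by stable analytic recurrent neural networks (RNN), or by latent Markov models with smooth positive densities on a cube. Let the transitions of the approximating model depend on the last observation. Then, for every $\delta>0$ and all small $\varepsilon$, the minimal number of states is at least the number of Hankel singular values above $\varepsilon^{1/2-\delta}$, and at most the number above $\varepsilon^{1/2+\delta}$ plus a constant depending only on the process. A similar law holds for functions of Markov chains. The constant cannot be dropped, and exponential forgetting alone is not sufficient. Finally, for an explicit one-unit RNN, ordinary hidden Markov chains need asymptotically between $5/4$ and $3/2$ times as many states as models with observation-dependent transitions.

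## I. Introduction

Let $x_0,x_1,\dots$ be a stationary time series on a finite alphabet $\mathcal A$, $|\mathcal A|\ge2$, and let $p(w)$ be the probability of a word $w\in\mathcal A^*$. Hidden Markov chains (HMC) and RNN both describe such a series through a latent variable, which is updated randomly in the first case and deterministically in the second.

Desbouvries, Petetin and Salaün [1] embedded the two structures in a generative unified model (GUM), and compared them for real-valued, linear Gaussian series. In that setting the minimal dimension of a GUM is the rank of a Hankel matrix, because the positivity constraints never require an additional dimension. We ask what remains of this principle when the source is nonlinear and the approximating model has finitely many states.

### A. The approximate realization problem

An exact finite model usually does not exist, so we measure the quality of a model $q$ by

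$$D(p\|q)=\limsup_{t\to\infty}\frac1t\sum_{|w|=t}p(w)\log\frac{p(w)}{q(w)}.$$

Minimizing this rate over hidden Markov models of a given size is the approximate realization problem of Finesso, Grassi and Spreij [2, Problem 3.2]. The natural invariant is the Hankel matrix $H=(p(uv))_{u,v\in\mathcal A^*}$.

*1) Without positivity.* For linear systems, the Adamjan–Arov–Krein theorem [3] says that the best error of order $N$ in Hankel norm is the singular value $\sigma_{N+1}$. Hankel singular values have been used to reduce weighted automata [4] and to approximate RNN optimally over a one-letter alphabet [5]; see [6] for several letters. The resulting automata have signed weights and need not define probability laws.

*2) With positivity.* A hidden Markov realization requires finite rank [7], but also an invariant polyhedral cone [8], which may not exist [9]. Sufficient conditions are given in [10], [11], and minimal realizations of generic finite-state models are computed in [12]. For approximation, [2] proposes a nonnegative factorization algorithm, and [13] characterizes, within a broad class of diffusions, those that finite-state models approximate in operator norm.

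*3) Discussion.* To our knowledge, these works leave open whether the Hankel singular values determine the size of the best nonnegative model. Truncating a singular value decomposition gives the right size but destroys positivity. Discretizing the latent space preserves positivity but does not give the right size.

### B. Goal of this paper

Let $D_N$ be the infimum of $D(p\|q)$ over GUM with $N$ states. We introduce a class of *regular* processes, which contains the stationary outputs of stable analytic RNN. For a regular process of infinite Hankel rank, we prove that

$$D_N\ge\sigma_{N+1}(H)^{2+o(1)},\qquad D_{N+C_0}\le\sigma_{N+1}(H)^{2-o(1)}\tag{1}$$

as $N\to\infty$, where $C_0$ depends only on the process. No genericity is assumed.

The proof borrows three ideas: transfer operators on holomorphic functions have rapidly decreasing singular values [15], [16]; singular values obey complex interpolation inequalities [17]; and a dominant positive term can absorb a small signed system [18], [19]. The main new step is an interpolated norm in which truncation is almost optimal while the operators remain of trace class. The trace class property makes the cost of positivity independent of $N$.

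Section II defines the models. Section III develops the two steps of the realization. Section IV contains the main theorems and a worked example. The remaining proofs are in the Appendix.

## II. Latent data models

We write $\sigma_k(\cdot)$ for singular values, $\|\cdot\|_1$ for the trace norm, and

$$\nu(H,s)=\#\{k:\sigma_k(H)>s\},\qquad H_x=(p(uxv))_{u,v}.$$

The empty word is $\emptyset$, and $p(w|u)=p(uw)/p(u)$. For operators indexed by letters, $L_w=L_{w_1}\cdots L_{w_k}$. Positive constants $c,C$ may change from line to line. They never depend on words, on the accuracy or on the number of states.

### A. Finite-state Markovian models

In state $i$, a GUM emits $x$ with probability $b_i(x)$ and then moves to $j$ with probability $Q_x(i,j)$. With $M_x(i,j)=b_i(x)Q_x(i,j)$ and an initial law $q_0$,

$$q(w)=q_0M_w(1,\dots,1)^T.$$

Any nonnegative matrices $M_x$ with stochastic sum are of this form, so these are the hidden Markov models of [2]. There are three subclasses:

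- an HMC has $Q_x$ independent of $x$;
- a function of a Markov chain (FMC) is an HMC whose $b_i$ are Dirac masses;
- a deterministic model has Dirac masses for $q_0$ and all $Q_x(i,\cdot)$, like an RNN run in finite precision.

Let $N_{\rm GUM}(\varepsilon)$, $N_{\rm HMC}(\varepsilon)$, $N_{\rm FMC}(\varepsilon)$ and $N_{\rm det}(\varepsilon)$ be the least numbers of states achieving $D(p\|q)\le\varepsilon$. Let $N_{\rm lin}(\varepsilon)$ be the least Hankel rank of any probability law $q$ achieving it. Then

$$N_{\rm lin}\le N_{\rm GUM}\le N_{\rm HMC}\le N_{\rm FMC}.$$

### B. RNN and continuous-state models

An RNN has a state $h$ in a compact convex set $K\subset\mathbb R^n$. It emits $x$ with probability $p(x|h)>0$ and moves to $f_x(h)\in K$. Put $f_w=f_{w_k}\circ\cdots\circ f_{w_1}$.

The RNN is *analytic* if $f_x$ and $p(x|\cdot)$ are real analytic near $K$. It is *stable* if, for some $m$, $\|Df_w(h)\|<1$ for all $h\in K$ and $|w|=m$. An example is $f_x(h)=\tanh(Wh+d_x)$ with $\|W\|<1$ and a softmax output.

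A *smooth GUM* has a state in $[0,1]^n$, and its kernels $p(x|h)p(h'|h,x)$ are positive and $C^\infty$ on $[0,1]^{2n}$. This includes HMC with such densities. Both kinds of models are started from an invariant law $\mu$ of their state.

### C. Regular processes

**Definition.** A stationary law $p$ with all $p(w)>0$ is *regular* if

$$p(w)=\mu L_w\mathbf 1$$

for a unit vector $\mathbf 1$, a bounded linear form $\mu$ and operators $L_x$ on a real Hilbert space, with the following two properties.

- **(S) Smoothness.** $\sigma_k(L_x)=O(k^{-a})$ for every $a$.
- **(F) Forgetting.** The vectors $\varphi_w=L_w\mathbf 1/p(w)$ and the forms $\ell_w=\mu L_w/p(w)$ are uniformly bounded, and for some $\lambda<1$,
$$p(uv)\ge c\,p(u)p(v),\qquad \|L_w/p(w)-\varphi_w\ell_w\|\le C\lambda^{|w|}.$$

**Proposition 1.** *Stable analytic RNN and smooth GUM generate regular processes.*

The proof is in Appendix A.

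For a regular process, we view a vector $\varphi$ as a function of the past by setting $\varphi[u]=\ell_u(\varphi)$ and $|\varphi|_\infty=\sup_u|\varphi[u]|$. Then $|\varphi|_\infty\le C\|\varphi\|$, and

$$\mathbf 1[u]=1,\quad \varphi_v[u]\ge c,\quad p(x|u)\ge c,\quad (L_w\varphi)[u]=p(w|u)\varphi[uw].\tag{2}$$

Let $\mathcal Y$ be the span of the $\varphi_v$, and $Y$ its closure. Both are invariant under the $L_x$. Define

$$O:\ell^2(\mathcal A^*)\to Y,\quad Oe_v=L_v\mathbf 1,\qquad R:Y\to\ell^2(\mathcal A^*),\quad (R\varphi)_u=\mu L_u\varphi .$$

The bound $p(x|u)\ge c$ gives $\sum_{|w|=k}p(w)^2\le(1-c)^k$, so both operators are Hilbert–Schmidt. Moreover $H=RO$ and $H_x=RL_xO$.

## III. Realization in two steps

### A. The Hankel constraint

**Lemma 1.** *Let $p$ be stationary, $\varepsilon>0$ and $D(p\|q)\le\varepsilon$. For every $m\ge1$ there is $t\ge m$ such that*

$$\hat H(u,v)=\mathbb E_p\big[1\{x_{t-|u|:t-1}=u\}\,q(v|x_{0:t-1})\big],\qquad |u|,|v|\le m,$$

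*satisfies $\sum_{|u|,|v|\le m}|H(u,v)-\hat H(u,v)|\le2(m+1)^2\sqrt{m\varepsilon}$.*

*If $p$ is regular and $\varepsilon\le1/2$, then for some $m=O(\log(1/\varepsilon))$, with $\hat H$ extended by zeros,*

$$\|H-\hat H\|\le C\sqrt\varepsilon\,\log^{5/2}(1/\varepsilon).\tag{3}$$

*Proof.* By the chain rule, for some positive multiple $t$ of $m$, the conditional divergence of $x_{t:t+m-1}$ given $x_{0:t-1}$ is at most $2m\varepsilon$. By the inequalities of Pinsker and Jensen, the mean $\ell^1$ distance between the two conditional laws is at most $2\sqrt{m\varepsilon}$. By stationarity, this bounds the error for each pair of lengths $(|u|,|v|)$. For regular $p$, the omitted entries have squared sum at most $\sum_{k>m}(k+1)(1-c)^k$. ∎

In the rest of this section, $p$ is regular.

### B. Step 1: reduction to the Hankel dimension

The first lemma converts errors measured by $R$ into errors that are uniform over the past. It is proved in Appendix B.

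**Lemma 2.** *For each $\theta\in(0,1)$ there is $C$ such that $|\varphi|_\infty\le C\|R\varphi\|^\theta\|\varphi\|^{1-\theta}$ on $Y$.*

A *row* is an operator $T=[T_1\cdots T_d]:Y^d\to Y$ whose entries are linear combinations of the $L_x$. Its Hankel matrix is $H_T=[RT_1O\cdots RT_dO]$.

**Proposition 2.** *Fix finitely many rows and $\gamma>0$. There is a finite-dimensional subspace $Z\subset\mathcal Y$ with the following property.*

*Let $\theta\in(0,1)$, and let $F\subset\mathcal Y$ be a finite set of vectors of norm less than $1$. There are a constant $C$ and a subset $\mathcal C\supset F\cup\{0\}$ of the unit ball of $Y$ such that the following holds. If $T$ is one of the rows, $0<s\le1$ and $\sigma_{N+1}(H_T)\le s$, then there are $z_0,\dots,z_N\in\mathcal C$ for which every $T_i\varphi$, $\varphi\in\mathcal C$, decomposes as*

$$T_i\varphi=y+\sum_{j=0}^Nt_jz_j+e,\tag{4}$$

*with $y\in Z$, $\|y\|\le\|T\|$, $t_j\ge0$, $\sum_j t_j\le\gamma$ and $|e|_\infty\le Cs^\theta$.*

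*Proof.* The $T_i$ are of trace class and $\mathcal Y$ is dense in $Y$. We can therefore choose $Z\subset\mathcal Y$, with orthogonal projector $P$, so that the operators $E_i=(I-P)T_i$ on $Y$ satisfy $\sum_i\|E_i\|_1<\gamma/3$ for each row.

*1) A second norm.* The operator $\Gamma=(OO^*)^{1/2}$ is compact and injective on $Y$, and $O=\Gamma V$ with $VV^*=I$. Its range equals that of $O$, so it contains $\mathcal Y$.

We have $L_xO=OS_x$, where $S_x$ is the isometry $e_v\mapsto e_{xv}$. Hence $\Gamma^{-1}L_x\Gamma=VS_xV^*$ is bounded. So is $\Gamma^{-1}P$, and therefore so is $\Gamma^{-1}E\Gamma$ for each $E=E_i$.

For $\alpha\ge1$, put $\Gamma_\alpha=\min(1,\alpha\Gamma)$. On the range of $\Gamma$,

$$\|\Gamma_\alpha^{-1}\varphi\|^2\le\|\varphi\|^2+\alpha^{-2}\|\Gamma^{-1}\varphi\|^2\le2\|\Gamma_\alpha^{-1}\varphi\|^2.\tag{5}$$

Thus $\|\Gamma_\alpha^{-1}E\Gamma_\alpha\|\le C_1$, with $C_1$ independent of $\alpha$.

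*2) Interpolation.* Put $\vartheta=\sqrt\theta$ and $\Psi=\Gamma_\alpha^{\vartheta}$. Let $\Delta_k$ denote the product of the $k$ largest singular values, which is the norm of the $k$-th exterior power. Whenever $X$ and $\Gamma_\alpha^{-1}X\Gamma_\alpha$ are bounded,

$$\Delta_k(\Psi^{-1}X\Psi)\le\Delta_k(X)^{1-\vartheta}\,\|\Gamma_\alpha^{-1}X\Gamma_\alpha\|^{k\vartheta}.\tag{6}$$

To see this, compress $X$ to finitely many eigenvectors of $\Gamma$. Apply the three lines theorem to the $k$-th exterior power of $\Gamma_\alpha^{-z}X\Gamma_\alpha^z$, using that imaginary powers of $\Gamma_\alpha$ are unitary. Then let the number of eigenvectors grow.

Let $\tilde E=\Psi^{-1}E\Psi$. By (S), $\Delta_k(E)^{1/k}$ decreases faster than any power of $k$. Hence (6) gives $\sigma_k(\tilde E)\le Ck^{-2}$, uniformly in $\alpha$.

Next, $\tilde E\to E$ in operator norm as $\alpha\to\infty$. Indeed, let $E'$ be a compression of $E$ to finitely many eigenvectors of $\Gamma$, with $\|E-E'\|\le\eta$. For large $\alpha$, $\Gamma_\alpha$ fixes these eigenvectors. Then (6), with $k=1$ and $X=E-E'$, gives

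$$\|\tilde E-E'\|\le\eta^{1-\vartheta}(C_1+\|E\|)^\vartheta,$$

and $\eta$ is arbitrary. By dominated convergence, $\|\tilde E\|_1\to\|E\|_1$.

Fix $\alpha$ so large that $\sum_i\|\tilde E_i\|_1<\gamma/3$ for each row and, by (5), that $\|\Psi^{-1}\varphi\|\le1$ for $\varphi\in F$. Let $\mathcal C$ be the image of the unit ball of $Y$ under $\Psi$. It lies in the unit ball because $\|\Psi\|\le1$.

*3) Truncation.* Let $\Gamma$ and $\Psi$ act componentwise on $Y^d$. The operator $RT\Gamma$ has the same singular values as $H_T$. Split

$$\Psi=\Gamma\,\big(\Gamma^{-1}\Psi1_{\Gamma\ge s}\big)+\Psi1_{\Gamma<s}.$$

The parenthesis has norm at most $\alpha^\vartheta s^{\vartheta-1}$, and the last term has norm at most $\alpha^\vartheta s^\vartheta$. Therefore $\sigma_{N+1}(RT\Psi)\le Cs^\vartheta$. So there is an orthogonal projector $\Pi$ on $Y^d$, of rank at most $N$, with

$$\|RT\Psi(I-\Pi)\|\le Cs^\vartheta .$$

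For $\varphi\in\mathcal C$, write $T_i\varphi=T\Psi\xi$ with $\|\xi\|\le1$. Then

$$T_i\varphi=PT\Psi\Pi\xi+\Psi[\tilde E_1\cdots\tilde E_d]\Pi\xi+T\Psi(I-\Pi)\xi .$$

The first term is $y$. The last term is $e$, and Lemma 2 with exponent $\vartheta$ gives $|e|_\infty\le Cs^\theta$.

*4) A simplex with $N+1$ vertices.* The operator $[\tilde E_1\cdots\tilde E_d]\Pi$ has at most $N$ nonzero singular values $\tau_j$, with left singular vectors $v_j$ and sum $\tau<\gamma/3$. Its value at $\xi$ is $\sum_j a_jv_j$, with $|a_j|\le\tau_j$.

Put $v_0=-\sum_j\tau_jv_j/\tau$, or $v_0=0$ if $\tau=0$. Then $\|v_0\|\le1$ and

$$\sum_ja_jv_j=\sum_j(a_j+\tau_j)v_j+\tau v_0 .$$

These weights are nonnegative and sum to at most $3\tau$. Take $z_j=\Psi v_j$, padding with zeros if necessary. ∎

### C. Step 2: positivity

The next two lemmas are proved in Appendices C and D. The first provides a finite family of positive vectors which the dynamics almost preserves, with a margin.

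**Lemma 3.** *There are $\kappa,c_1\in(0,1/2]$ with the following properties. Every $g$ with $\|g-\mathbf 1\|\le\kappa$ satisfies*

$$\|g\|\le2,\qquad \inf_ug[u]\ge c_1.\tag{7}$$

*For every $\eta>0$, any finite set of such vectors in $\mathcal Y$ is contained in a finite set $G_1\subset\mathcal Y$ of vectors satisfying (7), such that for all $g\in G_1$ and $x\in\mathcal A$,*

$$\|L_xg-\tfrac\kappa2\mathbf 1-tg'\|<\eta\quad\text{for some }t>0,\ g'\in G_1 .$$

The second is an approximate form of the invariant cone criterion of [8].

**Lemma 4.** *Let $\pi_1,\dots,\pi_N\in Y$ satisfy (7). Let the $M_x$ be nonnegative matrices, each having a row whose entries are all at least $\kappa/4$. Suppose that*

$$\Big|L_x\pi_j-\sum_i\pi_iM_x(i,j)\Big|_\infty\le\eta\qquad\text{for all }x,j.$$

*If $\eta>0$ is below a threshold independent of $N$, then there is a stationary GUM with at most $N$ states and $D(p\|q)\le C\eta^2\log^2(1/\eta)$. If $M_x(i,j)=b_i(x)Q(i,j)$ with probability vectors $b_i$, this GUM is an HMC with emission laws $b_i$.*

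## IV. Expressivity of GUM, HMC and RNN

### A. Minimal numbers of states

**Theorem 1.** *Let $p$ be regular, for instance the stationary output of a stable analytic RNN. There is a constant $C_0$ such that, for every $\delta>0$ and all sufficiently small $\varepsilon$,*

$$\nu(H,\varepsilon^{1/2-\delta})\le N_{\rm lin}(\varepsilon)\le N_{\rm GUM}(\varepsilon)\le\nu(H,\varepsilon^{1/2+\delta})+C_0 .$$

*If $H$ has infinite rank, then (1) holds.*

When the observation cannot drive the transition, the slices $H_x$ matter. An *emission frame* is a finite family of probability vectors $b_k$ and real vectors $a_k$ on $\mathcal A$ such that $\sum_kb_k(x)a_k(y)=1\{x=y\}$.

**Theorem 2.** *Let $p$ be regular and fix an emission frame. There is a constant $C_0$ such that, for every $\delta>0$ and all sufficiently small $\varepsilon$,*

$$N_{\rm HMC}(\varepsilon)\le\sum_k\nu\Big(\sum_ya_k(y)H_y,\ \varepsilon^{1/2+\delta}\Big)+C_0,\tag{8}$$

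$$\sum_x\nu(H_x,\varepsilon^{1/2-\delta})\le N_{\rm FMC}(\varepsilon)\le\sum_x\nu(H_x,\varepsilon^{1/2+\delta})+C_0 .\tag{9}$$

*Proof of Theorems 1 and 2.*

*1) Lower bounds.* If $q$ has Hankel rank $N$, its conditional laws span a space of dimension $N$, so $\hat H$ has rank at most $N$. If $q$ is an FMC with $N_x$ states emitting $x$, then $\hat H_x(u,v)=\hat H(u,xv)$ has rank at most $N_x$. All the lower bounds follow from (3).

*2) The fixed states.* For Theorem 1, use the single row $T=[L_x]_{x\in\mathcal A}$. Its Hankel matrix is $H$ with one column removed. For Theorem 2, use the one-entry rows $T^k=\sum_ya_k(y)L_y$, which satisfy $L_x=\sum_kb_k(x)T^k$.

Let $m$ be the number of rows and put $\gamma=\kappa/(12m)$. Take $Z$ from Proposition 2. Let $G_0$ consist of $\mathbf 1$ and the vectors $\mathbf 1\pm\kappa y_i$, where $(y_i)$ is an orthonormal basis of $Z$. Choose $r\in(0,\kappa]$ so small that

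$$\gamma\mathbf 1+ry\in\operatorname{cone}(G_0)\quad\text{for all }y\in Z\text{ with }\|y\|\le\max_T\|T\|.\tag{10}$$

Apply Lemma 3 to $G_0$ with $\eta=\gamma r$. For $g\in G_1$ we obtain

$$L_xg=\tfrac\kappa2\mathbf 1+tg'+\gamma r\,y_{g,x},\qquad y_{g,x}\in\mathcal Y,\quad\|y_{g,x}\|<1.$$

Let $F$ be the set of the $y_{g,x}$, and put $G=G_1\cup(\mathbf 1+rF)$. Then

$$L_xg-(\tfrac\kappa2-\gamma)\mathbf 1\in\operatorname{cone}(G)\qquad(g\in G_1).\tag{11}$$

The set $G$ depends on neither $\delta$ nor $\varepsilon$.

*3) The other states.* Fix $\theta<1$, and take $\mathcal C$ from Proposition 2. Given $s$, take for each row the vectors $z_0,\dots,z_N$ with $N=\nu(H_T,s)$, and put

$$G^T=G\cup\{\mathbf 1+rz_0,\dots,\mathbf 1+rz_N\}.$$

By (4) and (10), for every $\varphi\in\mathcal C$,

$$2\gamma\mathbf 1+rT_i\varphi\in\operatorname{cone}(G^T)\quad\text{up to an error }O(s^\theta)\text{ in }|\cdot|_\infty .\tag{12}$$

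Every element of $G^T$ satisfies (7), and has the form $\pi=g+r\varphi$ with $g\in G_1$ and $\varphi\in\mathcal C$.

*4) The GUM.* Take $G^T$ as the set of states, and write

$$L_x\pi=\big[L_xg-(\tfrac\kappa2-\gamma)\mathbf 1\big]+\big[2\gamma\mathbf 1+rL_x\varphi\big]+(\tfrac\kappa2-3\gamma)\mathbf 1 .$$

By (11) and (12), this defines nonnegative matrices $M_x$ as in Lemma 4, with $\eta=Cs^\theta$. The row of the state $\mathbf 1$ is at least $\kappa/4$. We obtain a GUM with at most $\nu(H,s)+|G|+1$ states and

$$D(p\|q)\le Cs^{2\theta}\log^2(1/s).$$

Take $s=\varepsilon^{1/2+\delta}$ and $\theta>1/(1+2\delta)$. For (1), take $s=\sigma_{N+1}(H)$ and $\theta$ arbitrarily close to $1$.

*5) The HMC.* For each $k$, take a copy of $G^{T^k}$ with emission law $b_k$. For each $x$, take a copy of $G$ that emits $x$ surely. Write

$$L_x\pi=\big[L_xg-(\tfrac\kappa2-\gamma)\mathbf 1\big]+\sum_kb_k(x)\big[2\gamma\mathbf 1+rT^k\varphi\big]+\Big(\tfrac\kappa2-\gamma-2\gamma\sum_kb_k(x)\Big)\mathbf 1 .$$

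By (12), expand the $k$-th bracket of the sum on the $k$-th copy. Its coefficients do not depend on $x$. Expand the first and last terms on the copy that emits $x$. The last coefficient is at least $\kappa/4$.

The resulting matrices have the HMC form in Lemma 4, and (8) follows as before. The frame $b_x=a_x=\delta_x$ yields an FMC, which proves (9). ∎

**Remark 1.** Suppose a signed or quantum model of a regular process defines a probability law of Hankel rank $N$, with divergence rate at most $\varepsilon$. By Theorem 1, a GUM with $N+C_0$ states achieves $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$. The constant $C_0$ comes from a compactness argument and may be large.

### B. Sharpness

The following result is proved in Appendix E.

**Proposition 3.**

1. *For every $N$, some stable analytic RNN has Hankel rank $3$ and $D_N>0$. Hence $C_0$ cannot be chosen independently of the process.*
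2. *There is a stationary binary process whose conditional probabilities lie in $[0.4,0.6]$ and are determined within $O(2^{-j})$ by the last $j$ observations, and for which $D_{\lfloor1.1N\rfloor}\ge\sigma_{N+1}(H)^{1/N}$ for all large $N$.*

Under exponential forgetting alone, positivity can therefore cost a fixed proportion of additional states.

### C. A worked example (one unit)

Let $\mathcal A=\{-1,+1\}$, $K=[-2,2]$ and $a(h)=1+h/2$. Define

$$f_x(h)=x\,a(h),\qquad \mathcal M_x\varphi=\chi^{-1}e^{f_x}\,\varphi\circ f_x .$$

By the Schauder–Tychonoff theorem, we can choose $\chi>0$ and a probability $\zeta$ on $K$ with $\zeta(\mathcal M_++\mathcal M_-)=\zeta$. Put $\psi(h)=\int e^{hg/2}\zeta(dg)$.

Applying $\mathcal M_x$ to $e^{hg/2}$ in either variable gives the same function, $\chi^{-1}e^{xa(h)a(g)}$. Hence $(\mathcal M_++\mathcal M_-)\psi=\psi$, and

$$p(x|h)=\mathcal M_x\psi(h)/\psi(h)$$

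defines a stable analytic RNN with invariant law $\mu\propto\psi\zeta$. It is a Kac-type spin chain with exponentially decaying interaction [20], read through the products of neighbouring spins.

**Theorem 3.** *For this RNN, put $\Lambda=\dfrac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}$. As $\varepsilon\to0$,*

$$N_{\rm GUM}\sim\Lambda,\qquad (\tfrac54-o(1))\Lambda\le N_{\rm HMC}\le(\tfrac32+o(1))\Lambda,\qquad N_{\rm FMC}\sim2\Lambda,$$

*and $N_{\rm det}\ge\varepsilon^{-c}$ for some $c>0$.*

The proof is in Appendix F.

**Remark 2.** In the scalar Gaussian example of [1], making the GUM transition deterministic loses nothing, while removing its dependence on the observation restricts the realizable laws. Here states are counted instead of dimensions. The first restriction costs exponentially many states, and the second costs a constant factor larger than one.

## V. Conclusion

For regular processes on a finite alphabet, the Hankel singular values give the size of the best GUM, up to a bounded number of states and a vanishing change in the exponent of the accuracy. This is a finite-state counterpart of the equality between Hankel rank and latent dimension in the linear Gaussian theory. The slices of the Hankel matrix play the same role for functions of Markov chains.

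For HMC with unrestricted emissions we obtained only bounds, which suffice to separate them from both classes. Their exact asymptotic size, real-valued observations and efficient algorithms are not settled here.

## Appendix

### A. Proof of Proposition 1

*1) RNN.* Choose $\lambda<1$ and a thin convex tube $\{z\in\mathbb C^n:\operatorname{dist}(z,K)<r\}$ on which $\|Df_w\|\le\lambda^m$ for $|w|=m$. For small $r$, every $f_w$ is holomorphic and $C\lambda^{|w|}$-Lipschitz on this tube. Its values stay in a tube where the $\log p(x|\cdot)$ are holomorphic and Lipschitz.

The function

$$\Phi(z)=\max_{|w|<m}\lambda^{-|w|}\operatorname{dist}(f_w(z),K)$$

satisfies $\Phi\circ f_x\le\lambda\Phi$. So $f_x$ maps $U=\{\Phi<r\}$ into the compact subset $U'=\{\Phi\le\lambda r\}$.

Take the real Hilbert space of square integrable holomorphic functions on $U$ with $\varphi(\bar z)=\overline{\varphi(z)}$, for normalized Lebesgue measure. Put $L_x\varphi=p(x|\cdot)\,\varphi\circ f_x$, so that $p(w)=\mu L_w\mathbf 1$.

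Cover $U'$ by finitely many balls whose doubles are relatively compact in $U$. The functions vanishing to order $j$ at all centres form a subspace of codimension $O(j^n)$. On this subspace, the Schwarz lemma gives $\sup_{U'}|\varphi|\le C2^{-j}\|\varphi\|$. Hence $\sigma_k(L_x)\le Ce^{-ck^{1/n}}$, as in [16], which proves (S).

Summing a geometric series gives $|\log p(w|z)-\log p(w|z')|\le C$ on $U$. So $\varphi_w=p(w|\cdot)/p(w)$ is bounded on $U$ and bounded below on $K$. The form $\ell_w$ is a probability measure on $f_w(K)$. It is therefore bounded, and $p(uv)/(p(u)p(v))=\ell_u(\varphi_v)\ge c$.

Finally,

$$L_w\varphi/p(w)-\varphi_w\ell_w(\varphi)=\varphi_w\cdot\big(\varphi\circ f_w-\ell_w(\varphi)\big).$$

This is $O(\lambda^{|w|}\|\varphi\|)$, because $f_w(U)$ has diameter $O(\lambda^{|w|})$ and $\varphi$ is $C\|\varphi\|$-Lipschitz near $K$. This proves (F).

*2) Smooth GUM.* On $L^2([0,1]^n)$, let $L_x$ have kernel $k_x(h,h')=p(x|h)p(h'|h,x)$. Polynomial approximation of this kernel gives (S).

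The kernels lie between positive constants. Hence so do the functions $\varphi_w$ and the probability densities $\ell_w$. Birkhoff's theorem [21] says that such kernels contract Hilbert's projective metric by a fixed factor $\lambda<1$. The kernel of $L_w$ therefore satisfies

$$k_w(h,h')k_w(g,g')=k_w(h,g')k_w(g,h')\big(1+O(\lambda^{|w|})\big).$$

Integrating against $\mu(dg)\,dg'$ gives (F). ∎

### B. Proof of Lemma 2

Let $B_0$ be the absolutely convex hull of the forms $\mu L_u$, and let $B$ be the unit ball of their closed span. Then $B_0L_x\subset B_0$, and $|\ell(\varphi)|\le\|R\varphi\|$ for $\ell\in B_0$.

Fix $\eta\le1/2$. By compactness of $L_x$, there is $C_\eta$ with $BL_x\subset C_\eta B_0+\eta B$ for all $x$. By induction,

$$BL_w\subset2C_\eta B_0+\eta^{|w|}B.$$

If $u=u'w$ with $|w|=J$, then $\ell_u=\ell_{u'}L_w/p(w|u')$, and $p(w|u')\ge c^J$. If $|u|<J$, then $\ell_u\in c^{-J}B_0$. So for $\|\varphi\|=1$ and every $J$,

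$$|\varphi|_\infty\le C'_\eta\,c^{-J}\big(\|R\varphi\|+\eta^J\big),$$

where $c$ does not depend on $\eta$.

The lemma is trivial unless $0<\|R\varphi\|<1$. In that case, take the least $J$ with $\eta^J\le\|R\varphi\|$. This gives the exponent $1-\log(1/c)/\log(1/\eta)$, which exceeds $\theta$ for small $\eta$. ∎

### C. Proof of Lemma 3

Let $\mathcal K_b=\{\varphi\ne0:\|\varphi\|\le b\inf_u\varphi[u]\}$. By (F), there are $b,r_0>0$ such that $\mathcal K_b$ contains the ball of radius $r_0$ around every $\varphi_w$, including $\varphi_\emptyset=\mathbf 1$. For $\varphi\in\mathcal K_b$,

$$L_w\varphi=p(w)\,\varphi[w]\,(\varphi_w+e),\qquad\|e\|\le Cb\lambda^{|w|}.$$

Fix $m$ such that $\|e\|\le r_0/2$ when $|w|=m$.

Call $\kappa$-orbit a sequence $g_{k+1}=L_{x_k}g_k+e_k$ with $\|e_k\|\le\kappa\|g_k\|$. Suppose $g_0\in\mathcal K_b$. For $k\le m$ we have $g_k=L_wg_0+O(\kappa\|g_0\|)$ for a word $w$ of length $k$. By (2), $(L_wg_0)[u]\ge c^m\|g_0\|/b$ for all $u$.

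For small $\kappa\le r_0$, it follows that $g_m\in\mathcal K_b$ and that the intermediate points lie in a fixed $\mathcal K_{b'}$. Repeating the argument, the whole orbit lies in $\mathcal K_{b'}$.

Let $\mathcal G$ consist of the positive multiples of the points of those $\kappa$-orbits in $\mathcal Y$ that start within $\kappa$ of $\mathbf 1$. The set

$$\{L_xg-\tfrac\kappa2\mathbf 1:\ x\in\mathcal A,\ g\in\mathcal G,\ \tfrac12\le\|g\|\le2\}$$

is contained in $\mathcal G$ and is relatively compact. Take a finite $\eta$-net inside it, rescale its elements to norm $1$, and add the given vectors. This is $G_1$. ∎

### D. Proof of Lemma 4

Let $\pi[u]$ be the row vector $(\pi_i[u])_i$. By (2) and (7), entrywise,

$$\pi[u]M_x=(1+O(\eta))\,p(x|u)\,\pi[ux].\tag{13}$$

*1) Normalization.* Let $\chi>0$ be the spectral radius of $M=\sum_xM_x$, and let $\omega\ge0$ be a right Perron vector with sum $1$. On the support of $\omega$, the matrices $M_x(i,j)\omega_j/(\chi\omega_i)$ have stochastic sum. They keep the HMC form if the $M_x$ have it.

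No transition of $M$ enters this support from outside. So the initial law proportional to $\pi_i[\emptyset]\omega_i$ gives

$$q(w)=\frac{\pi[\emptyset]M_w\omega}{\chi^{|w|}\,\pi[\emptyset]\omega}.$$

*2) The normalization is almost trivial.* The vector $\Omega=\sum_i\omega_i\pi_i$ satisfies (7), and (13) gives

$$\sum_xp(x|u)\Omega[ux]=(1+O(\eta))\,\chi\,\Omega[u].$$

Stationarity gives $\mu\sum_xL_x=\mu$ on $Y$. Taking $u=\emptyset$ therefore yields $\chi=1+O(\eta)$.

By (F), $\Omega[uw]=\Omega[w]+O(\lambda^{|w|})$. Iterate the last display $t=O(\log(1/\eta))$ times, where $\lambda^t\le\eta$. This gives

$$\Omega[u]=\sum_{|w|=t}p(w|u)\,\Omega[w]+O(t\eta).$$

Since $p(w|u)\ge c\,p(w)$, the oscillation of $u\mapsto\Omega[u]$ is at most $1-c$ times itself, plus $O(t\eta)$. It is thus $O(t\eta)$.

*3) The filter.* Put $r_u(i)=(\pi[\emptyset]M_u)_i/(p(u)\pi_i[u])$. By (13), $r_{ux}(j)$ is $1+O(\eta)$ times a weighted average of the $r_u(i)$. The distinguished row of $M_x$ has weight at least $c$ in this average, for every $j$. So the ratio $\varrho_u=\max_ir_u(i)/\min_ir_u(i)$ satisfies

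$$\varrho_{ux}\le(1+C\eta)\big(1+(1-c)(\varrho_u-1)\big),\qquad\varrho_\emptyset=1.$$

Hence $\varrho_u=1+O(\eta)$ for all $u$, and

$$q(x|u)=(1+O(\eta))\,p(x|u)\frac{\Omega[ux]}{\chi\,\Omega[u]}=p(x|u)\big(1+O(\eta\log(1/\eta))\big).$$

Each one-step divergence is at most the corresponding chi-square divergence. This gives the bound on $D(p\|q)$.

*4) Stationarity of $q$.* Let $i$ index a row of $M$ bounded below by $\kappa/4$. Since $\pi[\emptyset]M=(1+O(\eta))\pi[\emptyset]$, deleting row and column $i$ leaves spectral radius at most $1-c<\chi$. A left Perron vector $\beta$ therefore has $\beta_i>0$, and so all its entries are positive.

The law proportional to $\beta_j\omega_j$ is invariant and has the same support as our initial law. Using it changes $q(w)$ by a factor bounded above and below, and leaves $D(p\|q)$ unchanged. ∎

### E. Proof of Proposition 3

*1)* Consider the Markov chain on $\mathbb Z/m\mathbb Z$, $m\ge3$, with transitions $(1-t\cos(2\pi(x-y)/m))/m$, where $0<t<1$. It has Hankel rank $3$. It is a stable analytic RNN on the unit disc, with constant maps $f_x$.

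Matrices of nonnegative rank at most $N$ form a closed set. So by Lemma 1, $D_N=0$ forces $(p(xy))_{x,y}$ to have nonnegative rank at most $N$. At $t=1$ its $m$ rows have distinct supports, so its nonnegative rank is at least $\log_2m$. The same holds for $t$ close to $1$. Take $m>2^N$.

*2)* We use the trace obstruction of positive realization theory [19]. Take distinct $\lambda_i\in(1/5,1/4)$, and $a_i>0$ with $\sum_i a_i\le1/100$. Let $p$ be the stationary renewal process in which a $1$ is followed by at least $j$ zeros with probability

$$S(j)=\Big(1-\sum_ia_i\Big)2^{-j}+\sum_ia_i(-\lambda_i)^j.$$

The ratios $S(j+1)/S(j)$ lie in $[0.4,0.6]$ and equal $1/2+O(2^{-j})$, which gives the stated forgetting.

Let $p^{(r)}$ be obtained by setting $a_i=0$ for $i>r$. The shifts of $S$ then span $r+1$ dimensions, so $p^{(r)}$ has Hankel rank at most $r+1$. The sequence $p^{(r)}(0^j)\propto\sum_{k\ge j}S(k)$ contains each $(-\lambda_i)^j$, $i\le r$, with a nonzero coefficient.

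In any exact $N$-state GUM for $p^{(r)}$, these $-\lambda_i$ are therefore eigenvalues of $M_0$. All other eigenvalues have modulus at most $1$. Since $\operatorname{tr}M_0\ge0$, we get $N>6r/5$.

By compactness, the GUM with at most $6r/5$ states stay at positive distance from $p^{(r)}$ on some finite set of words. For such a GUM, the row $u=\emptyset$ of $\hat H$ in Lemma 1 is the law of the same model with another initial distribution. Hence, if the tail $\sum_{i>r}a_i$ is small enough,

$$D_{\lfloor6r/5\rfloor}\ge d_r>0,$$

where $d_r$ depends only on $a_1,\dots,a_r$.

Meanwhile $\sigma_{r+2}(H)\le\|H-H^{(r)}\|$, which tends to $0$ with the tail. Indeed the entries converge, and $\sum_{|w|=k}p(w)^2\le0.6^k$ uniformly. Choose the $a_i$ successively so that also $\sigma_{r+2}(H)\le d_r^{\,r+1}$ for every $r$, and put $N=r+1$. ∎

### F. Proof of Theorem 3

*1) Singular values.* The measure $\zeta_u=\zeta\mathcal M_u$ has mass comparable to $p(u)$ and is carried by $f_u(K)$. For $|u|=j$, these $2^j$ intervals have equal lengths and tile $K$.

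Let $\bar v$ be the reversal of $v$. We have $p(w)\propto\zeta\mathcal M_w\psi$, and the symmetry noted in Section IV-C gives

$$p(uv)\propto\iint e^{hg/2}\,\zeta_u(dh)\zeta_{\bar v}(dg),\qquad p(uxv)\propto\iint e^{xa(h)a(g)}\,\zeta_u(dh)\zeta_{\bar v}(dg).$$

Let $J_d=(\zeta_u(t^i))_{u\in\mathcal A^*,\,i<d}$, where $t$ is either $h$ or $a(h)$. Its singular values lie in $[C^{-d},C^d]$. The upper bound follows from $\sum_up(u)^2<\infty$.

For the lower bound, a polynomial of degree less than $d$ with unit coefficient vector has maximum modulus at least $C^{-d}$ on $K$. By Markov's inequality for polynomials, it keeps its sign and half this modulus on an interval of length $c/d^2$. That interval contains some $f_u(K)$ with $|u|=O(\log 2d)$, and $\zeta_u$ has mass at least $(2d)^{-C}$.

Expand the exponentials to order $d$. Up to a constant factor and a permutation of columns, each of $H,H_+,H_-$ equals $J_d\Sigma J_d^T+O(C^d/d!)$. Here $\Sigma$ is diagonal, with entries $2^{-i}/i!$ or $(\pm1)^i/i!$. Taking $d=2k$ gives, for these three matrices,

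$$\log(1/\sigma_k)=k\log k+O(k).\tag{14}$$

In $H_+\pm H_-$, every second term cancels, so

$$\log\big(1/\sigma_k(H_+\pm H_-)\big)\ge2k\log k-O(k).\tag{15}$$

Theorem 1 and (9) now give $N_{\rm GUM}\sim\Lambda$ and $N_{\rm FMC}\sim2\Lambda$. For the upper bound on $N_{\rm HMC}$, use (8) with

$$b_1=(\tfrac12,\tfrac12),\quad b_2=(1,0),\quad b_3=(0,1),\qquad a_1=(1,1),\quad a_2=-a_3=(\tfrac12,-\tfrac12).$$

By (15), each of the three terms is at most $(\frac12+\delta+o(1))\Lambda$.

*2) Lower bound for HMC.* Let an HMC with $N\le2\Lambda$ states achieve rate $\varepsilon$. Conditioning on its state at time $t$ in Lemma 1 gives

$$\hat H_x=A\,\operatorname{diag}(b_i(x))\,B,\qquad \hat H_++\hat H_-=AB.$$

Here $A$ has $N$ columns and $B$ has $N$ rows. The entries of $A$ sum to $m+1$, and each row of $B$ sums to $m$. So both norms are at most $\rho=(m+1)\sqrt N$. We claim that, for $N/2<k\le N$ and $d=2k-N$,

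$$\Delta_k(\hat H_+)\le\Delta_k(A)\Delta_k(B)\le\rho^{2(N-k)}\Delta_d(AB).\tag{16}$$

The first inequality is submultiplicativity. For the second, we may assume that $A$ and $B$ have rank at least $k$. Compress $AB$ to the top $k$ left singular vectors of $A$ and the top $k$ right singular vectors of $B$.

The result is $X_AWX_B$, where $X_A,X_B$ are diagonal and contain the top $k$ singular values. The matrix $W$ consists of the inner products between orthonormal bases of two $k$-dimensional subspaces of $\mathbb R^N$. These subspaces meet in dimension at least $d$, so

$$1=\Delta_d(W)\le\Delta_d(X_A^{-1})\,\Delta_d(AB)\,\Delta_d(X_B^{-1}).$$

Multiply by $\Delta_k(A)\Delta_k(B)$. Only the $k-d=N-k$ largest singular values of each factor remain on the right, which proves (16).

Now take $k=\lfloor(1-\delta)\Lambda\rfloor$. The bound in (3) is $\exp(-(1+o(1))\Lambda\log\Lambda)$. By (14), we have $k\le N$ and

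$$-\log\Delta_k(\hat H_+)\le(\tfrac12+o(1))\Lambda^2\log\Lambda .$$

If $d\ge\Lambda/2$, then (3) and (15) give

$$-\log\Delta_d(AB)\ge\big(\tfrac14\Lambda^2+(d-\tfrac12\Lambda)\Lambda-o(\Lambda^2)\big)\log\Lambda .$$

Since $N\log\rho=O(\Lambda\log\Lambda)$, (16) forces $d\le(\frac34+o(1))\Lambda$. This bound is trivial if $d<\Lambda/2$. Hence $N=2k-d\ge(\frac54-2\delta-o(1))\Lambda$, and $\delta$ is arbitrary.

*3) Deterministic models.* We use the standard predictor quantization argument; see [14, Theorem 4.2]. The log-odds of the next symbol equal $2a+\log\psi(a)-\log\psi(-a)$. Their derivative is positive because $\psi'/\psi>-1$. So $p(+|\cdot)$ maps the $2^j$ intervals $f_u(K)$, $|u|=j$, onto adjacent intervals of length at least $c2^{-j}$.

A deterministic model with $N$ states has at most $N$ predictions. If $2N<2^j\le4N$, one of these image intervals is at distance at least $c'2^{-j}$ from all of them. The true prediction lies in that interval whenever the past ends with the corresponding word, which has probability at least $c^j$. Pinsker's inequality gives $D(p\|q)\ge cN^{-C}$. ∎
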